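\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rms}{rms}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\G{\mathbb{G}}
\def\1{\mathbf{1}}
\title[The Likelihood Ratio Test for Tail Inflation]{Limit Law and Optimality of the
Likelihood Ratio Test for Tail Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Given a reference density $f$ and $n$ observations, let $T_n$ be the largest
log-likelihood ratio attained by a density $\phi f$ with $\phi$ log-convex. This is the
quantity computed by D\"umbgen's algorithm. We prove that under $f$ the statistic $2T_n$
is asymptotically normal, with centering $\kappa\log n$ and variance $\sigma^2\log n$ for
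each tail of $f$. The constants are the same for the normal, the Gamma and a large class
of other reference densities. We determine the exact limiting worst-case power of the
test. It detects every tail inflation whose squared Hellinger distance from $f$ is of
larger order than $\sqrt{\log n}/n$, and no test improves on this rate. The test attains
the Ingster--Donoho--Jin boundary for sparse normal mixtures, and on that boundary it
detects mixtures against which higher criticism is powerless.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A few signals hidden among many noise observations make the tails of the marginal
distribution heavier than those of the noise. McCullagh and Polson~\cite{MP} model this by
multiplying the noise density $f$ by a log-convex function. We treat two versions of the
model, indexed by the number $d$ of tails:
\begin{itemize}
\item $d=1$: $f$ is a density on $\R_{\geq0}$, and $\Theta$ is the set of convex,
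non-decreasing functions $\R_{\geq0}\to\R$;
\item $d=2$: $f$ is a density on $\R$ with median $0$, and $\Theta$ is the set of convex
functions $\R\to\R$.
\end{itemize}
These are Settings 2B and 2A of D\"umbgen, M\"osching and Str\"ahl~\cite{DMS}. Let $M$ be
the measure with density $f$. For independent observations $x_1,\ldots,x_n$ put
\[
\Phi_1:=\Bigl\{e^\theta~\Big|~\theta\in\Theta,\ \int e^\theta dM=1\Bigr\},
\qquad
T_n:=\sup_{\phi\in\Phi_1}\sum_{i=1}^n\log\phi(x_i).
\]

An active set algorithm for this maximization is given in~\cite{DMS}, and its convergence
was first proved by Sommer-Simpson~\cite{SS}. The authors of~\cite{DMS} propose $T_n$ as a
test of the hypothesis $\phi\equiv1$ that no signal is present. In their simulations it
compares well with the higher criticism of Donoho and Jin~\cite{DJ}. To our knowledge
there is no asymptotic theory for this test. The aim of this paper is to find its null
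distribution and its worst-case power, and to decide whether it is optimal.

We make two assumptions. Write $\bar F(x):=M(x,\infty)$, and let $\lambda:=f/\bar F$ be
the hazard rate.

\begin{assumption}\label{a1}
The density $f$ is positive and continuously differentiable at every non-zero point of its
domain.
\end{assumption}

\begin{assumption}\label{a2}
There is a constant $C$ such that, for all large $x$ and all $y\geq x$,
\[
\lambda(x)\leq C\lambda(y)\qquad\text{and}\qquad
\bigl|(1/\lambda)'(x)\bigr|\leq\frac{C}{\log(1/\bar F(x))}.
\]
If $d=2$, the same holds for the density $f(-x)$.
\end{assumption}

The normal, half-normal and Gamma densities satisfy both assumptions; see
Appendix~\ref{app}.

The closest earlier limit theorem concerns monotonicity. Groeneboom and Pyke~\cite{GP}
showed that $n$ times the squared $L^2$ error of the Grenander estimator of a uniform
density is asymptotically normal, with centering $\log n$ and variance $3\log n$. They use
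an exact description of the concave majorant which is not available under convexity.

More is known in the Gaussian sequence model. There the likelihood ratio statistic for a
convex cone of diverging statistical dimension is asymptotically normal when standardized
by its own mean and variance~\cite{GNP}, and Han, Sen and Shen~\cite{HSS} express its
power through its mean under the alternative. Wei, Wainwright and Guntuboyina~\cite{WWG}
find its separation rate up to constants, and prove its optimality for the monotone cone,
where the square root of a logarithm also appears. These results do not cover our problem.
The far tail of a sample is not in a Gaussian regime, the ratios $\phi$ need not be square
integrable, and the centering has to be identified to within $o(\sqrt{\log n})$.

Section~\ref{s:results} states the results and Section~\ref{s:overview} outlines the
proof. In Section~\ref{s:Q} we analyze a Gaussian limit problem, and in
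Section~\ref{s:coupling} we couple it to the data. Sections~\ref{s:upper}
and~\ref{s:lower} bound $T_n$ from above and below. The main theorems are deduced in
Sections~\ref{s:proofs} and~\ref{s:sparse}, and Section~\ref{s:conclusion} concludes.

\section{Statement of the Results}\label{s:results}

Let $X$ be a continuous, centered, stationary Gaussian process with covariance
\[
\rho(s,t):=\bigl(1+|s-t|/2\bigr)e^{-|s-t|/2}.
\]
For $N>0$ define
\[
Q(N):=\sup_\mu\Bigl\{2\int X\,d\mu-\iint\rho\,d\mu\,d\mu\Bigr\},
\]
where $\mu$ ranges over the finite non-negative measures on $[0,N]$. We write $Z$ for a
standard normal variable and $z_\alpha$ for its upper $\alpha$-quantile.

\begin{proposition}\label{p:Q}
There are finite absolute constants $\kappa\geq1/16$, $\sigma^2\in[2\kappa,4\kappa]$ and
$C$ such that $0\leq\E Q(N)-\kappa N\leq C$ for all $N$ and, as $N\to\infty$,
\[
\frac{\Var Q(N)}N\to\sigma^2,\qquad\frac{Q(N)-\kappa N}{\sigma\sqrt N}\Rightarrow Z.
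\]
\end{proposition}

\begin{theorem}[Null distribution]\label{t:null}
Let $x_1,\ldots,x_n$ have law $M$. On a suitable probability space, $2T_n$ differs by
$O_P(\log\log n)$ from a sum of $d$ independent copies of $Q(\log n)$. Consequently
\[
\frac{2T_n-d\kappa\log n}{\sigma\sqrt{d\log n}}\Rightarrow Z.
\]
If the supremum defining $T_n$ is attained at $e^{\hat\theta}$, then
$(n/\log n)\int\hat\theta^2dM\to d\kappa$ in probability.
\end{theorem}

The limit thus depends on $f$ only through its number of tails.

Fix $\alpha\in(0,1)$. The \emph{tail inflation test} rejects when $T_n$ exceeds its null
$(1-\alpha)$-quantile $c_n$. Let $\PP_\phi$ denote sampling from $\phi f$, and put
\[
H^2(\phi):=\int(\sqrt\phi-1)^2dM,\qquad
\Phi_1(n,c):=\bigl\{\phi\in\Phi_1: nH^2(\phi)\geq c\sqrt{\log n}\bigr\}.
\]

\begin{theorem}[Worst-case power and optimality]\label{t:power}
Let $c>0$.
\begin{enumerate}
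\item[(a)] The tail inflation test satisfies
\[
\lim_{n\to\infty}\ \inf_{\phi\in\Phi_1(n,c)}\PP_\phi(T_n>c_n)
=\PP\Bigl(Z>z_\alpha-\frac{4c}{\sigma\sqrt d}\Bigr).
\]
\item[(b)] There is a constant $C_f$, depending only on $f$, such that every sequence of
tests of level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\phi\in\Phi_1(n,c)}\PP_\phi(\text{reject})
\leq\alpha+\sqrt{\alpha\bigl(e^{C_fc^2}-1\bigr)}.
\]
\end{enumerate}
\end{theorem}

So $\sqrt{\log n}/n$ is the minimax separation rate in $H^2$, and the test attains it with
no tuning parameter and no bound on $\phi$. A test that knows $\phi$ needs on the order of
$H^{-2}$ observations. The tail inflation test therefore needs at most a factor of order
$\sqrt{\log n}$ more data, uniformly over $\Phi_1$. For standard normal $f$ this class
contains every mixture of normals with variances at least one~\cite[Example 2.1]{DMS}.

For the last result let $M=N(0,1)$ and $d=2$. Higher criticism rejects when
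\[
\mathrm{HC}_n:=\sup_{x\geq0}\frac{\#\{i:x_i>x\}-n\bar F(x)}{\sqrt{n\bar F(x)(1-\bar F(x))}}
\]
exceeds its null $(1-\alpha)$-quantile. The detection boundary of Ingster~\cite{Ing} and
Donoho and Jin~\cite{DJ} is $r^*(\beta)=\beta-1/2$ for $1/2<\beta\leq3/4$, and
$r^*(\beta)=(1-\sqrt{1-\beta})^2$ for $3/4<\beta<1$.

\begin{theorem}[Sparse mixtures]\label{t:sparse}
Let the observations have law
\[
(1-\epsilon_n)N(0,1)+\epsilon_nN\bigl(\sqrt{2r\log n},1\bigr).
\]
\begin{enumerate}
\item[(a)] If $\epsilon_n=n^{-\beta}$ with $1/2<\beta<1$ and $r>r^*(\beta)$, the power of
the tail inflation test tends to $1$.
\item[(b)] Let $0<r<1/4$ and $\epsilon_n=b_n(\log n)^{1/4}n^{-1/2-r}$, where
$b_n\to\infty$ and $b_n=o(\sqrt{\log\log n})$. Then the power of the tail inflation test
tends to $1$, while that of higher criticism is at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\section{Proof of the Results: Overview}\label{s:overview}

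Throughout, $n$ is large and
\[
a:=4\log\log n,\qquad I:=[a,\ \log n-a],\qquad h:=n^{-1/2}\log n.
\]
Constants $C$ may depend on $f$ and on parameters that are held fixed. We write
$\|\cdot\|_p$ for the norm of $L^p(M)$, omitting $p=2$, and $\rms U:=(\E U^2)^{1/2}$ for a
random variable $U$.

Let $\hat P$ be the empirical distribution and $\G:=\sqrt n(\hat P-M)$, and write
$\G(g)=\int g\,d\G$. As in~\cite{DMS,SS}, we use Silverman's device~\cite{Sil} to remove
the normalizing constraint. With $\psi(y):=e^y-1-y$,
\begin{equation}\label{e:L}
\begin{gathered}
T_n=\sup_{\theta\in\Theta}nL(\theta),\qquad
L(\theta):=\int\theta\,d\hat P-\int e^\theta dM+1,\\
nL(\theta)=\sqrt n\,\G(\theta)-n\int\psi(\theta)\,dM.
\end{gathered}
\end{equation}

We index breakpoints by the logarithm of their tail probability. For $t\geq t_0:=\log d$
define $q(t)\geq0$ by $\bar F(q(t))=e^{-t}$. With $V_\tau(x):=(x-\tau)^+$, put
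\[
A_t:=(q(t),\infty),\qquad v_s:=V_{q(s)}/\|V_{q(s)}\|,\qquad
R(s,t):=\langle v_s,v_t\rangle.
\]
When $d=2$ these objects have mirror images for the left tail, and statements about them
apply to each tail. Functions $v_s$ from different tails have disjoint supports.

Every $\theta\in\Theta$ has the form
\begin{equation}\label{e:rep}
\theta=\ell+\sum_{\text{tails}}\int v_s\,\mu(ds),
\end{equation}
with one non-negative measure $\mu$ for each tail. Here $\ell$ is the constant $\theta(0)$
if $d=1$, and a supporting line of $\theta$ at $0$ if $d=2$.

If $\psi(y)$ is replaced by $y^2/2$, then \eqref{e:L} becomes a quadratic problem in
$\mu$. Its kernel is $R$, and its linear term $\G(v_s)$ is $\sqrt n$ times the directional
derivative of $L$ at $0$. For $s\in I$ these are close to $\rho$ and $X$. Logarithmic
changes of time of this kind go back to work on standardized sums and empirical
processes~\cite{DE,Jae}.

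The main structural fact is that $R\geq0$. It bounds the mass of the optimal $\mu$ near
$s$ by the noise near $s$ alone, so the optimal value is nearly additive over intervals.
It also shows that breakpoints outside $I$ contribute only $O_P(a)$. Under an alternative
$\phi$ we evaluate $L$ at the null optimizer plus a multiple of $\log\phi$. This keeps the
whole null value of $2T_n$ and adds almost $4nH^2(\phi)$.

We need two elementary lemmas, proved in Appendix~\ref{app}. For a function $Y$ and an
integer $j\geq0$, let $|Y|_j$ be the supremum of $|Y|$ over the part of $[j,j+1]$ lying in
the interval under discussion, or $0$ if there is no such part. Define $|R|_{jl}$ in the
same way for kernels.

\begin{lemma}\label{l:hinge}
The measure $M$ has an exponential moment, and $v_s=\int_s^\infty k(s,t)\1_{A_t}\,dt$ for
a non-negative function $k$. For $1\leq s\leq t$,
\[
k(s,t)\leq Ce^{s/2},\qquad
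\Bigl|k(s,t)-\frac{e^{s/2}}{\sqrt2}\Bigr|\leq Ce^{s/2}\,\frac{1+t-s}s,
\]
\[
|R(s,t)-\rho(s,t)|\leq Cs^{-1}e^{-(t-s)/4}.
\]
On $[t_0,\infty)^2$ the kernel $R$ is continuous, and bounded away from $0$ on
$\{|s-t|\leq1\}$. Finally, let $U$ be a measurable process with
$\rms U(t)\leq\sum_iK_ie^{-p_it}$, a finite sum with fixed $p_i>0$. Then
$Y(s):=\int_s^\infty k(s,t)U(t)\,dt$ satisfies
\begin{equation}\label{e:block}
\rms|Y|_j\leq C\sum_iK_ie^{(1/2-p_i)j}\qquad(j\geq0).
\end{equation}
\end{lemma}

\begin{lemma}\label{l:affine}
If $\theta\in\Theta\cap L^2(M)$ and $\ell$ is as in \eqref{e:rep}, then
\[
\theta^-(x)\leq|\ell(x)|\leq C\|\theta\|(1+|x|).
\]
\end{lemma}

Let $\mathcal O$ be the union over tails of the sets $A_a$. By H\"older's inequality,
\begin{equation}\label{e:O}
\|g\1_{\mathcal O}\|\leq\|g\|_4\,M(\mathcal O)^{1/4}\leq C\|g\|_4/\log n
\qquad\text{for all }g\in L^4(M).
\end{equation}

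\section{A Central Limit Theorem for $Q(N)$}\label{s:Q}

Let $J\subset[0,\infty)$ be a compact interval and $Y$ a continuous function on $J$. Let
$\Gamma\geq0$ be a continuous symmetric kernel with $\Gamma(s,t)\geq c_0>0$ for
$|s-t|\leq1$. Both $R$ and $\rho$ are such kernels. For finite measures $\mu\geq0$ on $J$
set
\[
F_{Y,\Gamma}(\mu):=2\int Y\,d\mu-\iint\Gamma\,d\mu\,d\mu,\qquad
Q_J(Y,\Gamma):=\sup_\mu F_{Y,\Gamma}(\mu).
\]

\begin{lemma}\label{l:quad}
The supremum is attained, and each maximizer $\mu$ satisfies
\begin{equation}\label{e:mass}
\mu[j,j+1]\leq|Y|_j/c_0,\qquad Q_J(Y,\Gamma)\leq\sum_j|Y|_j^2/c_0.
\end{equation}
If $J$ is the union of adjacent intervals $J'$ and $J''$, with maximizers $\mu'$ and
$\mu''$, then
\begin{equation}\label{e:add}
0\leq Q_{J'}+Q_{J''}-Q_J\leq2\iint\Gamma\,d\mu'd\mu''.
\end{equation}
\end{lemma}

\begin{proof}
The quadratic term is at least a positive multiple of $\mu(J)^2$, so a maximizer exists by
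weak compactness. Differentiating along $(1+\epsilon\1_E)\mu$ at $\epsilon=0$ gives
$\int_EY\,d\mu=\int_E\int_J\Gamma\,d\mu\,d\mu$ for every Borel set $E$. For $E=[j,j+1]$
this implies $|Y|_j\,\mu(E)\geq c_0\mu(E)^2$. For $E=J$ it implies $Q_J=\int Y\,d\mu$.
This proves \eqref{e:mass}. Both halves of \eqref{e:add} follow from $\Gamma\geq0$ and the
identity $F(\mu_1+\mu_2)=F(\mu_1)+F(\mu_2)-2\iint\Gamma\,d\mu_1d\mu_2$.
\end{proof}

We also record that, if $\mu[j,j+1]\leq\xi_j$ for all $j$, then
\begin{equation}\label{e:pert}
|F_{Y,\Gamma}(\mu)-F_{Y',\Gamma'}(\mu)|
\leq2\sum_j\xi_j|Y-Y'|_j+\sum_{j,l}\xi_j\xi_l|\Gamma-\Gamma'|_{jl}.
\end{equation}
By \eqref{e:mass}, the right side with $\xi_j=(|Y|_j+|Y'|_j)/c_0$ also bounds
$|Q_J(Y,\Gamma)-Q_J(Y',\Gamma')|$.

\begin{proof}[Proof of Proposition~\ref{p:Q}]
We realize $X$ through a standard Brownian motion $B$ as
\begin{equation}\label{e:X}
X(s)=\frac{e^{s/2}}{\sqrt2}\int_s^\infty B(e^{-t})\,dt.
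\end{equation}
Indeed, this process has covariance
\begin{equation}\label{e:rho}
\tfrac12e^{(s+s')/2}\int(t-s)^+(t-s')^+e^{-t}dt=\rho(s,s').
\end{equation}
By Minkowski's inequality, each moment of $|X|_j$ is bounded in $j$. Write
$Q_J=Q_J(X,\rho)$.

\emph{The mean.} If $J'$ and $J''$ meet at $S$, then by \eqref{e:mass} the right side of
\eqref{e:add} is at most
\[
C\sum_{j\leq S,\ l\geq S-1}e^{-|j-l|/4}|X|_j|X|_l.
\]
Its $\rms$ is bounded by an absolute constant. Thus the non-decreasing function $\E Q(N)$
is subadditive, and $\E Q(N)-C$ is superadditive. Fekete's lemma gives a finite $\kappa$
with $0\leq\E Q(N)-\kappa N\leq C$. Since $\int_\R\rho(s,t)\,dt=8$ and
$\E X(s)^+X(t)^+\leq1/2$, the choice $\mu(ds)=X(s)^+ds/8$ gives
$\E Q(N)\geq N/8-N/16$. Hence $\kappa\geq1/16$.

\emph{The fluctuations.} For an interval $J$ with right endpoint $S$ put
\[
X_J(s):=\frac{e^{s/2}}{\sqrt2}\int_s^S\bigl(B(e^{-t})-B(e^{-S})\bigr)dt,
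\qquad\tilde Q_J:=Q_J(X_J,\rho).
\]
The variables $\tilde Q_J$ of non-overlapping intervals are independent. By Brownian
scaling, the law of $\tilde Q_J$ depends only on the length of $J$. For $s\in J$,
\[
X(s)-X_J(s)=e^{-(S-s)/2}\Bigl(X(S)+\frac{S-s}{\sqrt2}\,e^{S/2}B(e^{-S})\Bigr).
\]
So \eqref{e:pert} gives $\rms(Q_J-\tilde Q_J)\leq C$. For adjacent intervals it follows
that
\begin{equation}\label{e:merge}
\rms\bigl(\tilde Q_{J'\cup J''}-\tilde Q_{J'}-\tilde Q_{J''}\bigr)\leq C.
\end{equation}

Divide $[0,N]$ into intervals $J_1,\ldots,J_m$. Merge neighbors in pairs, and repeat until
one interval remains. Round $i$ has at most $2^{1-i}m$ merges, and their errors in
\eqref{e:merge} are independent. Summing standard deviations over the rounds gives
\[
\Var\Bigl(\tilde Q_{[0,N]}-\sum_i\tilde Q_{J_i}\Bigr)\leq Cm.
\]
Now let all the intervals except the last have a fixed length $N_0$, the last being no
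longer. Up to an error with $\rms$ at most $CN_0^{-1/2}+o(1)$, the variable
$(Q(N)-\E Q(N))/\sqrt N$ equals $N^{-1/2}$ times a centered sum of $\lfloor N/N_0\rfloor$
independent copies of $\tilde Q_{[0,N_0]}$. The latter is asymptotically normal with
variance $\sigma_{N_0}^2:=\Var\tilde Q_{[0,N_0]}/N_0$. Every limit point of
$(\Var Q(N)/N)^{1/2}$ thus lies within $CN_0^{-1/2}$ of $\sigma_{N_0}$. Letting
$N_0\to\infty$ shows that the limit $\sigma$ exists and that
$(Q(N)-\kappa N)/\sqrt N\Rightarrow\sigma Z$.

\emph{The size of $\sigma$.} If $\mu$ is restricted to a finite grid, the maximum $Q$ is
the squared norm of the projection of a standard Gaussian vector onto a closed convex
cone. Every such variable satisfies $2\E Q\leq\Var Q\leq4\E Q$~\cite[Lemma 2.4]{HSS}.
Along nested grids with dense union these maxima increase to $Q(N)$, which is square
integrable by \eqref{e:mass}. The inequalities pass to the limit, so
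$2\kappa\leq\sigma^2\leq4\kappa$.
\end{proof}

\section{Gaussian Approximation of the Directional Derivatives}\label{s:coupling}

Let $y_1,\ldots,y_n$ be a sample from $M$ with empirical process $\G_0$, and put
$Y(s):=\G_0(v_s)$. Since $\rms\G_0(A_t)\leq e^{-t/2}$, inequality \eqref{e:block} gives
\begin{equation}\label{e:Y}
\rms|Y|_j\leq C\qquad(j\geq0).
\end{equation}

By the theorem of Koml\'os, Major and Tusn\'ady~\cite{KMT}, the sample can be constructed
together with a Brownian motion $B$ so that, for all $z>0$,
\begin{equation}\label{e:KMT}
\PP\Bigl(\sup_x\bigl|\G_0(x,\infty)-B(\bar F(x))+\bar F(x)B(1)\bigr|
>\frac{C\log n+z}{\sqrt n}\Bigr)\leq Ce^{-z/C}.
\end{equation}
For the right tail define $X$ by \eqref{e:X}. For the left tail use the Brownian motion
$p\mapsto B(1)-B(1-p)$ in place of $B$. The two processes are independent on $[1,\infty)$
because $e^{-1}<1/2$. Set
\[
Q^*:=\sum_{\text{tails}}Q_I(X,\rho).
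\]
By Proposition~\ref{p:Q},
\begin{equation}\label{e:Qstar}
\frac{Q^*-d\kappa\log n}{\sigma\sqrt{d\log n}}\Rightarrow Z.
\end{equation}

\begin{lemma}\label{l:couple}
On the interval $I$ we have
\[
\sum_j\rms|Y-X|_j\leq Ca,\qquad\sum_{j,l}|R-\rho|_{jl}\leq Ca.
\]
Consequently $Q_I(Y,R)=Q_I(X,\rho)+O_P(a)$.
\end{lemma}

\begin{proof}
By \eqref{e:KMT},
\[
\rms\bigl(\G_0(A_t)-B(e^{-t})\bigr)\leq\min(Ch,2e^{-t/2})+e^{-t}
\leq Ch^{1/2}e^{-t/4}+e^{-t}.
\]
Apply \eqref{e:block} to this difference, and then replace $k(s,t)$ by $e^{s/2}/\sqrt2$
using Lemma~\ref{l:hinge}. This yields
\[
\rms|Y-X|_j\leq C\bigl((h^2e^j)^{1/4}+e^{-j/2}+1/j\bigr).
\]
For $j\leq\log n-a$ we have $h^2e^j\leq(\log n)^{-2}$. So the first two terms have bounded
sums, and the third sums to $O(a)$. The bound on $R-\rho$ follows from
Lemma~\ref{l:hinge}. For the last claim take expectations in \eqref{e:pert}, using
\eqref{e:Y} and the Cauchy--Schwarz inequality.
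\end{proof}

Given $\phi\in\Phi_1$, we construct the data from the $y_i$ by maximal coupling. Using
fresh randomness for each $i$, set $x_i=y_i$ with probability $\min(1,\phi(y_i))$.
Otherwise draw $x_i$ from the density proportional to $(\phi-1)^+f$. The pairs $(x_i,y_i)$
are independent, and $x_i$ has density $\phi f$. On the event of a redraw, $x_i$ and $y_i$
have sub-densities $(\phi-1)^+f$ and $(1-\phi)^+f$. Hence, for functions $g_1$ and $g_2$,
\begin{equation}\label{e:max}
\E\bigl(g_1(x_i)-g_2(y_i)\bigr)^2
\leq\int\bigl[(g_1-g_2)^2+2g_1^2(\phi-1)^++2g_2^2(1-\phi)^+\bigr]dM.
\end{equation}
The next two sections work on this probability space. We abbreviate $H=H(\phi)$.

\section{An Upper Bound on $T_n$}\label{s:upper}

For an interval $J$, let $K_J$ be the cone of functions
$\sum_{\text{tails}}\int_Jv_s\,\mu(ds)$. With $\ell$ constant if $d=1$ and affine if
$d=2$, define
\[
\mathcal C_1:=\{\ell+g:g\in K_{[t_0,a]}\},\qquad
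\mathcal C_2:=K_I,\qquad
\mathcal C_3:=K_{[\log n-a,\,\log n+a]},
\]
\[
S_i:=\sup_{\theta\in\mathcal C_i}\bigl\{2\G(\theta)-\|\theta\|^2\bigr\}
=\sup\bigl\{\G(\theta):\theta\in\mathcal C_i,\ \|\theta\|\leq1\bigr\}^2.
\]
The first lemma is deterministic.

\begin{lemma}\label{l:det}
Put $S:=(1+C/\log n)(S_1+S_2+S_3)$ for a suitable $C$. Suppose that no observation lies in
$A_{\log n+a}$ for either tail, and that $S\leq(\log n)^2/16$. Then every $\theta\in\Theta$
with $L(\theta)\geq0$ satisfies
\[
2nL(\theta)\leq S-\bigl(\sqrt n\|\theta\|-\sqrt S\bigr)^2+Cnh^3.
\]
In particular $2T_n\leq S+o(1)$.
\end{lemma}

\begin{proof}
If $L(\theta)>-\infty$ then $\theta\in L^2(M)$, since $e^\theta$ is integrable and $\theta$
has an affine minorant. Split \eqref{e:rep} as $\theta=\theta_1+\dots+\theta_4$, with
$\theta_i\in\mathcal C_i$ for $i\leq3$ and $\theta_4\in K_{[\log n+a,\infty)}$. The last
three terms are non-negative and vanish outside $\mathcal O$. By Lemma~\ref{l:affine} and
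\eqref{e:O},
\[
\langle\theta_1,\theta-\theta_1\rangle\geq-\frac C{\log n}\|\theta_1\|\,\|\theta-\theta_1\|.
\]
Therefore $\sum_{i\leq3}\|\theta_i\|^2\leq(1+C/\log n)\|\theta\|^2$. Also
$\G(\theta_4)\leq0$, because $\theta_4$ vanishes at the observations. The Cauchy--Schwarz
inequality now gives
\[
\G(\theta)\leq\sum_{i\leq3}\sqrt{S_i}\,\|\theta_i\|\leq\sqrt S\,\|\theta\|.
\]

We have $\psi(y)\geq y^2/2-(y^-)^3/6$ for all real $y$, and
$\int(\theta^-)^3dM\leq C\|\theta\|^3$ by Lemma~\ref{l:affine}. Put $z=\sqrt n\|\theta\|$.
If $\|\theta\|\leq h$, then \eqref{e:L} gives
\[
2nL(\theta)\leq2\sqrt S\,z-z^2+Cnh^3,
\]
which is the asserted bound. When $\|\theta\|=h$ the right side is negative, because
$z=\log n$ and $nh^3\to0$. Since $L$ is concave and $L(0)=0$, it follows that
$L(\theta)<0$ whenever $\|\theta\|\geq h$.
\end{proof}

\begin{proposition}\label{p:upper}
In each of the following cases, the hypotheses of Lemma~\ref{l:det} hold with probability
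tending to one.
\begin{enumerate}
\item[(a)] If $\phi\equiv1$, then $S=Q^*+O_P(a)$.
\item[(b)] If $\phi(x)=e^{\delta x}/\int e^{\delta y}M(dy)$, where
$0<\delta=\delta_n\to0$ and $nH^2=O(\sqrt{\log n})$, then
$S\leq Q^*+4nH^2+o_P(\sqrt{\log n})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $\G=\G_0$, and $nM(A_{\log n+a})=e^{-a}\to0$. For compact $J$, the supremum of
$2\G_0(g)-\|g\|^2$ over $K_J$ equals $\sum_{\text{tails}}Q_J(Y,R)$. Thus
$S_2=Q^*+O_P(a)$ by Lemma~\ref{l:couple}.

If $J$ has length at most $2a$, this supremum is $O_P(a)$ by \eqref{e:mass} and
\eqref{e:Y}. In particular $S_3=O_P(a)$. For $\theta=\ell+g\in\mathcal C_1$,
Lemma~\ref{l:affine} gives $\|\ell\|+\|g\|\leq C\|\theta\|$. Since
$\sup_{\|\ell\|\leq1}\G_0(\ell)=O_P(1)$, we also get $S_1=O_P(a)$. Finally
$Q^*=O_P(\log n)$, so the factor $1+C/\log n$ changes the sum by $O_P(1)$.

(b) Put $u=\phi-1$. Expanding to first order in $\delta$ gives $\|u\|=(2+o(1))H$ and
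$\|u\|_4\leq CH$. Hence $\int_{A_t}|u|\,dM\leq CHe^{-3t/4}$. In particular, the expected
number of observations in $A_{\log n+a}$ still tends to zero.

Define the centered signed measure $\mathbb D$ by
\[
\G(g)=\G_0(g)+\mathbb D(g)+\sqrt n\,\langle u,g\rangle.
\]
By \eqref{e:max}, $\E\,\mathbb D(g)^2\leq2\int g^2|u|\,dM$. So \eqref{e:block} gives
\[
\sum_{j\leq\log n+a}\E|\mathbb D(v_\cdot)|_j^2\leq CHn^{1/4}\log n=O(n^{-1/5}),
\]
and $\sup_{\|\ell\|\leq1}\mathbb D(\ell)=O_P(H^{1/2})$. By \eqref{e:mass} and the argument
in (a), $\mathbb D$ is at most $O_P(n^{-1/10})$ on the unit ball of each $\mathcal C_i$.

On the unit ball of $\mathcal C_1$, the drift $\sqrt n\langle u,\cdot\rangle$ is at most
$(2+o(1))\sqrt nH$. On the unit balls of $\mathcal C_2$ and $\mathcal C_3$ it is
$O((\log n)^{-3/4})$, by \eqref{e:O}. Consequently
\[
\sqrt{S_1}\leq(2+o(1))\sqrt nH+O_P(\sqrt a),
\]
while $S_2$ and $S_3$ exceed their values for $\G_0$ by at most $o_P(1)$.
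\end{proof}

\section{A Lower Bound on $T_n$}\label{s:lower}

\begin{proposition}\label{p:lower}
Let $\phi=\phi_n\in\Phi_1$ be any sequence with $H\leq h$. For each fixed $\epsilon>0$,
\[
2T_n\geq Q^*+(4-\epsilon)nH^2-O_P(a).
\]
\end{proposition}

\begin{proof}
Fix $\gamma\in(1/2,1)$ with $4\gamma^2>4-\epsilon$. For each tail let $\mu$ attain
$Q_I(X,\rho)$, and put
\[
g:=\sum_{\text{tails}}\int_Iv_s\,\mu(ds),\qquad\theta_0:=g/\sqrt n,\qquad
\zeta:=\sqrt\phi-1.
\]
We will evaluate $L$ at $\theta_0+\gamma\log\phi\in\Theta$. Note that $\zeta\in\Theta$ and
$\|\zeta\|=H$, so Lemma~\ref{l:affine} gives
\begin{equation}\label{e:zeta}
\zeta^-(x)\leq CH(1+|x|).
\end{equation}

\emph{Step 1: $\theta_0$ is small.} The variables $|X|_j$ have bounded sixteenth moments.
So, with probability tending to one, \eqref{e:mass} gives
$\mu[j,j+1]\leq C(\log n)^{1/8}$ for all $j$. We work on this event. By
Lemma~\ref{l:hinge} we have $\|g\|^2\leq C(\log n)^{5/4}$ and
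$v_s(q(t))\leq Ce^{s/2}(t-s)^+$. Summing the latter bound over unit intervals gives
\[
0\leq\theta_0(q(t))\leq C(\log n)^{-15/8}\,\chi(t-\log n+a),
\]
where $\chi(y)=e^{y/2}$ for $y\leq0$ and $\chi(y)=1+y$ for $y>0$. In the variable
$y=t-\log n+a$, the measure $nM$ is $(\log n)^4e^{-y}dy$. Hence, for fixed $p\geq3$,
\[
n\int\theta_0^pe^{p\theta_0}dM\leq C(\log n)^{4-15p/8}\to0.
\]
For $y\geq0$ we have $\psi(y)\leq y^2/2+y^3e^y$ and $\psi(y)\leq y^2e^y$. Therefore
\begin{equation}\label{e:psi}
n\int\psi(\theta_0)\,dM\leq\tfrac12\|g\|^2+o(1),\qquad
n\int\psi(\theta_0)^pdM\to0\quad\text{for fixed }p\geq2.
\end{equation}

\emph{Step 2: the null value is retained.} The variable $g(x_i)$ need not have any moments,
so we discount the observations at which $\phi$ is large. Put
$\omega:=\min(1,\phi^{\gamma-1})$, and define the signed measure
$\G':=\sqrt n(\omega\hat P-\omega\phi M)$. Considering $\phi\leq4$ and $\phi>4$
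separately, one finds
\begin{equation}\label{e:elem}
(1-\omega)^2+\omega^2(\phi-1)^++(1-\phi)^++|\phi^\gamma-1|
\leq C\bigl(|\zeta|+|\zeta|^{2\gamma}\bigr).
\end{equation}
Use \eqref{e:max} with $g_1=\omega\1_{A_t}$ and $g_2=\1_{A_t}$, followed by H\"older's
inequality:
\[
\E\bigl(\G'(A_t)-\G_0(A_t)\bigr)^2\leq C\bigl(he^{-t/2}+h^{2\gamma}e^{-(1-\gamma)t}\bigr).
\]
By \eqref{e:block}, the process $Y'(s):=\G'(v_s)$ satisfies
\[
\rms|Y'-Y|_j\leq C\bigl((h^2e^j)^{1/4}+(h^2e^j)^{\gamma/2}\bigr).
\]
The sum of these bounds over $j\leq\log n-a$ tends to zero. Lemma~\ref{l:couple} and
\eqref{e:pert}, with $\xi_j=C|X|_j$, now give
\begin{equation}\label{e:keep}
2\G'(g)-\|g\|^2=\sum_{\text{tails}}F_{Y',R}(\mu)=Q^*+O_P(a).
\end{equation}

\emph{Step 3: the cross term cancels.} We have $\theta_0\geq0$, $\omega\leq1$ and
$\omega\phi=\min(\phi,\phi^\gamma)\geq\phi^\gamma-2\zeta^-$. Thus
\[
\sum_i\theta_0(x_i)\geq\G'(g)+n\int\theta_0\phi^\gamma dM-2n\int\theta_0\zeta^-dM.
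\]
Since $\int\phi^\gamma dM\leq1$, we also have
\[
\int e^{\theta_0}\phi^\gamma dM-1
\leq\int\theta_0\phi^\gamma dM+\int\psi(\theta_0)\phi^\gamma dM.
\]
The term $\int\theta_0\phi^\gamma dM$ cancels in $nL(\theta_0+\gamma\log\phi)$, leaving
\begin{equation}\label{e:main}
T_n\geq\G'(g)+\gamma\sum_i\log\phi(x_i)-2n\int\theta_0\zeta^-dM
-n\int\psi(\theta_0)\phi^\gamma dM.
\end{equation}
By \eqref{e:zeta} and \eqref{e:O},
\[
n\int\theta_0\zeta^-dM\leq C\sqrt nH\,\|g\|/\log n=o(1)\sqrt nH.
\]
By \eqref{e:elem} and H\"older's inequality, $n\int\psi(\theta_0)|\phi^\gamma-1|\,dM$ is at
most
\[
C\Bigl(n\int\psi(\theta_0)^2dM\Bigr)^{1/2}(nH^2)^{1/2}
+C\Bigl(n\int\psi(\theta_0)^{1/(1-\gamma)}dM\Bigr)^{1-\gamma}(nH^2)^\gamma.
\]
This is $o(1+nH^2)$ by \eqref{e:psi}. Substituting these bounds, \eqref{e:psi} and
\eqref{e:keep} into \eqref{e:main}, we obtain
\begin{equation}\label{e:almost}
2T_n\geq Q^*+2\gamma\sum_i\log\phi(x_i)-o(1)\,nH^2-O_P(a).
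\end{equation}

\emph{Step 4: the gain from the signal.} The functions $\gamma y+1-\gamma-y^\gamma$ and
$(\sqrt y-1)^2$ vanish together with their first derivatives at $y=1$. The ratio of their
second derivatives is $2\gamma(1-\gamma)y^{\gamma-1/2}$. Hence
\[
\gamma y+1-\gamma-y^\gamma\geq2\gamma(1-\gamma)(\sqrt y-1)^2\min(1,\sqrt y)\qquad(y>0).
\]
Putting $y=\phi$, integrating, and using \eqref{e:zeta} gives
$1-\int\phi^\gamma dM\geq2\gamma(1-\gamma)(H^2-CH^3)$. Now
\[
\E\exp\Bigl(-(1-\gamma)\sum_i\log\phi(x_i)\Bigr)=\Bigl(\int\phi^\gamma dM\Bigr)^n,
\]
and $nH^3\to0$. Markov's inequality yields $\sum_i\log\phi(x_i)\geq2\gamma nH^2-O_P(1)$.
Inserting this in \eqref{e:almost} completes the proof.
\end{proof}

\section{Proof of the Limit Law and of Optimality}\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{t:null}]
Propositions~\ref{p:upper}(a) and~\ref{p:lower}, with $\phi\equiv1$, give
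$2T_n=Q^*+O_P(a)$. The normal limit follows from \eqref{e:Qstar}. For each tail,
$Q_{[1,1+\log n]}(X,\rho)$ is a copy of $Q(\log n)$, and these copies are independent. Each
exceeds $Q_I(X,\rho)$ by a non-negative amount, whose mean is $O(a)$ by
Proposition~\ref{p:Q}. This proves the first assertion. Finally, Lemma~\ref{l:det} gives,
with probability tending to one,
\[
\bigl(\sqrt n\|\hat\theta\|-\sqrt S\bigr)^2\leq S-2T_n+o(1)=O_P(a),
\]
and $S/\log n\to d\kappa$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}(a)]
By Theorem~\ref{t:null},
\[
2c_n=d\kappa\log n+(z_\alpha+o(1))\,\sigma\sqrt{d\log n}.
\]
Take any sequence $\phi_n\in\Phi_1(n,c)$. Along the indices with $H\leq h$,
Proposition~\ref{p:lower} and \eqref{e:Qstar} show that the lower limit of the power is at
least the stated value, since $\epsilon$ is arbitrary.

Along the other indices, apply Markov's inequality to $\prod_i\phi(x_i)^{-1/2}$, whose
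mean is $(1-H^2/2)^n$. This gives
\[
T_n\geq\sum_i\log\phi(x_i)\geq nH^2-O_P(1)\geq(\log n)^2-O_P(1),
\]
so the power tends to one.

For the reverse inequality, choose $\delta_n$ in Proposition~\ref{p:upper}(b) so that
$nH^2=c\sqrt{\log n}$. Then $2T_n\leq Q^*+(4c+o_P(1))\sqrt{\log n}$, and \eqref{e:Qstar}
applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}(b)]
We use the second moment method with a prior on randomly chosen scales, in the spirit of
the treatment of the monotone cone in~\cite{WWG}. Let $m=\lceil5c\sqrt{\log n}\,\rceil$ and
$w=(\log n)/(8m)$. Inside $[\frac14\log n,\frac12\log n]$ choose intervals
$J_1,\ldots,J_m$ of length $w$, separated by gaps of length $w$. For
$\mathbf s\in J_1\times\dots\times J_m$ define, using the right tail,
\[
\phi_s:=\frac{e^{mv_s/\sqrt n}}{\int e^{mv_s/\sqrt n}dM},\qquad
\phi_{\mathbf s}:=\frac1m\sum_{i=1}^m\phi_{s_i},\qquad
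u_{\mathbf s}:=\phi_{\mathbf s}-1.
\]
Sums of log-convex functions are log-convex, so $\phi_{\mathbf s}\in\Phi_1$.

The function $z=mv_s/\sqrt n$ satisfies $0\leq z(q(t))\leq Cmn^{-1/2}e^{s/2}(t-s)^+$, where
$n^{1/4}\leq e^s\leq n^{1/2}$. Integrating against $e^{-t}dt$ gives
\[
\|\psi(z)\|\leq Cm^2n^{-3/4},\quad
\|e^z-1\|_1\leq Cmn^{-5/8},\quad
\|e^z-1\|_3^3\leq Cm^3n^{-5/4}.
\]
Hence, uniformly in $\mathbf s$,
\[
\Bigl\|\sqrt n\,u_{\mathbf s}-\sum_iv_{s_i}\Bigr\|\leq Cmn^{-1/8},\qquad
n\|u_{\mathbf s}\|_3^3\to0.
\]
In particular $n\langle u_{\mathbf s},u_{\mathbf s'}\rangle=\sum_{i,l}R(s_i,s_l')+o(1)$.
Since $(\sqrt{1+u}-1)^2\geq u^2/4-|u|^3/8$ for $u\geq-1$, and $R\geq0$, we get
$nH^2(\phi_{\mathbf s})\geq m/4-o(1)$. Thus $\phi_{\mathbf s}\in\Phi_1(n,c)$.

Now let the $s_i$ be independent and uniform on the $J_i$, and let $\mathbf s'$ be an
independent copy of $\mathbf s$. Let $\Lambda$ be the average of
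$\prod_i\phi_{\mathbf s}(x_i)$ over this prior, and let $\E_0$ denote expectation under the
null hypothesis. Then
\[
\E_0\Lambda^2=\E\bigl(1+\langle u_{\mathbf s},u_{\mathbf s'}\rangle\bigr)^n
\leq(1+o(1))\,\E\exp\sum_{i,l}R(s_i,s_l').
\]
By Lemma~\ref{l:hinge}, $R(s,t)\leq\min(1,Ce^{-|s-t|/4})$, with $C$ depending only on $f$.
So the terms with $i\neq l$ total at most $Cm^2e^{-w/4}\to0$, and
\[
\E e^{R(s_i,s_i')}\leq1+2\,\E R(s_i,s_i')\leq1+C/w.
\]
As $m/w\to200c^2$, this gives $\E_0\Lambda^2\leq e^{C_fc^2}+o(1)$. If $\varphi$ is a test of
level $\alpha$, its average power is
\[
\E_0\varphi+\E_0(\Lambda-1)\varphi\leq\alpha+\sqrt{\alpha(\E_0\Lambda^2-1)}.\qedhere
\]
\end{proof}

\section{Sparse Mixtures and Higher Criticism}\label{s:sparse}

Here $\bar F$ is the standard normal tail. Put $m=\sqrt{2r\log n}$ and
$\Lambda(x)=e^{mx-m^2/2}$. The mixture $P$ in Theorem~\ref{t:sparse} has density ratio
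$\phi=1-\epsilon_n+\epsilon_n\Lambda$, which belongs to $\Phi_1$. By
Theorem~\ref{t:power}(a), the tail inflation test is consistent as soon as
$nH^2/\sqrt{\log n}\to\infty$.

\begin{proof}[Proof of Theorem~\ref{t:sparse}(a)]
This is the usual Hellinger calculation; compare~\cite{CW}. Let $p=\min(4r,1)$ and
$A=(\sqrt{2p\log n},\infty)$. Then $M(A)=n^{-p+o(1)}$ and
\[
\Delta:=P(A)-M(A)=n^{-\beta-((\sqrt p-\sqrt r)^+)^2+o(1)}.
\]
Moreover
\[
H^2\geq\bigl(\sqrt{P(A)}-\sqrt{M(A)}\bigr)^2\geq\tfrac18\min\bigl(\Delta,\Delta^2/M(A)\bigr).
\]
If $r\leq1/4$, then $\beta<3/4$, and $n\Delta$ and $n\Delta^2/M(A)$ have the positive
exponents $1-\beta-r$ and $1-2\beta+2r$. If $r>1/4$, their exponents are
$1-\beta-((1-\sqrt r)^+)^2>0$ and twice this number. In both cases $nH^2$ exceeds a
positive power of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sparse}(b)]
We have $n\epsilon_n^2e^{m^2}=b_n^2\sqrt{\log n}$, and the measure $\Lambda^2M$ equals
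$e^{m^2}N(2m,1)$. On $\{|x-2m|\leq1\}$ we have $\Lambda\geq2$ and
$\epsilon_n\Lambda\leq n^{2r-1/2+o(1)}\to0$, so that $\sqrt\phi-1\geq\epsilon_n\Lambda/6$
there. Hence $nH^2\geq b_n^2\sqrt{\log n}/C$, and the tail inflation test is consistent.

Under $M$, the ratio $\mathrm{HC}_n/\sqrt{2\log\log n}$ tends to $1$ in
probability~\cite{Jae,DJ}. The critical value of higher criticism is therefore
$(1+o(1))\sqrt{2\log\log n}$. We split the supremum defining $\mathrm{HC}_n$ at the window
$W=[2m-w,2m+w]$, where $w=\log\log n$.

The supremum over $x\notin W$ depends only on the data with $W$ collapsed to a single
point. After this collapse, $n$ times the $\chi^2$-divergence of $P$ from $M$ is at most
\[
n\epsilon_n^2\Bigl(2e^{m^2}\bar F(w)+\frac{\bar F(m-w)^2}{M(W)}\Bigr)
\leq Cn\epsilon_n^2\,m\,e^{m^2-w^2/2}\to0.
\]
So the total variation distance between the laws of the two collapsed samples tends to
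zero. This part of the supremum thus exceeds the critical value with probability at most
$\alpha+o(1)$.

For $x\in W$, the standard bounds on the normal tail give
\[
0\leq\sqrt n\,\frac{P(x,\infty)-\bar F(x)}{\sqrt{\bar F(x)}}
\leq C\sqrt n\,\epsilon_nm^{-1/2}e^{m^2/2-(x-2m)^2/4}\leq Cb_n.
\]
Also $n\bar F(x)\geq n^{1-4r-o(1)}$, so $p(x):=P(x,\infty)=(1+o(1))\bar F(x)$ uniformly on
$W$. Applying \eqref{e:KMT} with $P$ in place of $M$, we see that the supremum over $W$ is
at most
\[
Cb_n+(1+o(1))\sup_{x\in W}\frac{|B(p(x))|}{\sqrt{p(x)}}+o_P(1).
\]
In the variable $-\log p$, the process $B(p)/\sqrt p$ is a stationary Ornstein--Uhlenbeck
process. Its maximal absolute value over an interval of length $N\to\infty$ is
$(1+o_P(1))\sqrt{2\log N}$; see~\cite{DE}. Here $N=O(mw)=(\log n)^{1/2+o(1)}$. The supremum
over $W$ is therefore at most $(1+o_P(1))\sqrt{\log\log n}$, which is below the critical
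value with probability tending to one.
\end{proof}

\section{Conclusion}\label{s:conclusion}

The tail inflation test has a universal null limit and attains the minimax separation rate
over the whole model. Three features of the problem account for its behavior.
\begin{itemize}
\item In logarithmic tail probability, every reference density satisfying our assumptions
is locally exponential. Each tail then contributes the same stationary problem on an
interval of length $\log n$.
\item The functions $V_\tau$ are non-negative, so distant breakpoints interact weakly. The
likelihood ratio is nearly a sum of independent contributions.
\item Higher criticism takes the largest local contribution, whereas $T_n$ adds them. The
mixtures of Theorem~\ref{t:sparse}(b) spread their evidence over about $\sqrt{\log n}$ unit
intervals, which favors the sum.
\end{itemize}

The test also has a cost. By Proposition~\ref{p:upper}(b), its power against exponential
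tilts with $\delta=O(n^{-1/2})$ is at most $\alpha+o(1)$. We have not found $\kappa$ or
$\sigma$ in closed form, and we claim optimality for the separation rate, not for its
constant. Since the relative error $\log\log n/\sqrt{\log n}$ in our coupling decays
slowly, critical values for a given $n$ should still be simulated. Our power results are
stated for such exact critical values.

\appendix

\section{Elementary Estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:hinge}]
We have $q'=(1/\lambda)\circ q$ and $q''/q'=(1/\lambda)'\circ q$. By the assumptions and
continuity,
\[
q'(t)\leq Cq'(s),\qquad|q''(s)|\leq Cq'(s)/s\qquad(1\leq s\leq t).
\]
In particular $q(t)\leq C(1+t)$, so $M$ has an exponential moment. The representation of
$v_s$ holds with $k(s,t)=q'(t)/\|V_{q(s)}\|$.

For $1\leq s\leq t$, the last display gives $|q'(t)-q'(s)|\leq Cq'(s)(t-s)/s$. Hence
$q(s+y)-q(s)=q'(s)(y+O(y^2/s))$ for $y\geq0$, and
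\[
\|V_{q(s)}\|^2=e^{-s}\int_0^\infty\bigl(q(s+y)-q(s)\bigr)^2e^{-y}dy
=2e^{-s}q'(s)^2\bigl(1+O(1/s)\bigr).
\]
The last factor is continuous, positive and tends to one, so it is bounded below. This
proves both bounds on $k$.

It follows that $v_s(q(t))$ differs from $e^{s/2}(t-s)^+/\sqrt2$ by at most
$Cs^{-1}e^{s/2}(1+t-s)^2\1_{\{t>s\}}$. Comparing with \eqref{e:rho}, we get for
$1\leq s\leq s'$
\[
|R(s,s')-\rho(s,s')|\leq\frac Cs\,e^{(s+s')/2}\int_{s'}^\infty(1+t-s)^3e^{-t}dt
\leq\frac Cs\,e^{-(s'-s)/4}.
\]
This bounds $R$ below near the diagonal for large $s$. On compact sets $R$ is bounded
below because it is continuous and strictly positive.

For $j\geq1$ we have $|Y|_j\leq Ce^{j/2}\int_j^\infty|U(t)|\,dt$. Also
$|Y|_0\leq C\int_{t_0}^\infty q'(t)|U(t)|\,dt$, where $q'$ is integrable on $[t_0,1]$ and
bounded on $[1,\infty)$. Minkowski's inequality gives \eqref{e:block}.
\end{proof}

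\begin{proof}[Proof of Lemma~\ref{l:affine}]
The intervals $[1,2]$ and $[3,4]$ have positive $M$-measure. They therefore contain points
$p_1$ and $p_2$ with $|\theta(p_i)|\leq C\|\theta\|$. By convexity, every slope of $\theta$
to the left of $p_1$ is at most the secant slope between $p_1$ and $p_2$, and hence at most
$C\|\theta\|$. On $[0,p_1]$ the slopes are also at least $-C\|\theta\|$. This follows from
monotonicity if $d=1$, and from the mirrored argument if $d=2$. Thus $|\theta(0)|$ and the
absolute slope of $\ell$ are at most $C\|\theta\|$. Finally, $\theta\geq\ell$.
\end{proof}

We close by checking Assumption~\ref{a2} in the examples. For the Gamma density with shape
$p$ and rate one,
\[
1/\lambda(x)=\int_0^\infty(1+y/x)^{p-1}e^{-y}dy.
\]
This tends to $1$ and has derivative $O(x^{-2})$, while $\log(1/\bar F(x))\sim x$. For the
standard normal and half-normal densities,
$1/\lambda(x)=\int_0^\infty e^{-xy-y^2/2}dy$. This is decreasing and has derivative
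$O(x^{-2})$, while $\log(1/\bar F(x))\sim x^2/2$. The assumption is unaffected by a change
of scale.

\begin{thebibliography}{99}

\bibitem{CW} T.~T. Cai and Y.~Wu, \emph{Optimal detection for sparse mixtures},
arXiv:1211.2265.

\bibitem{DE} D.~A. Darling and P.~Erd\H{o}s, \emph{A limit theorem for the maximum of
normalized sums of independent random variables}, Duke Math. J. 23 (1956), 143--155.

\bibitem{DJ} D.~Donoho and J.~Jin, \emph{Higher criticism for detecting sparse
heterogeneous mixtures}, Ann. Statist. 32 (2004), 962--994.

\bibitem{DMS} L.~D\"umbgen, A.~M\"osching and C.~Str\"ahl, \emph{Active set algorithms for
estimating shape-constrained density ratios}, Comput. Statist. Data Anal. 163 (2021);
arXiv:1808.09340. Numbering follows the version of September 2019.

\bibitem{GNP} L.~Goldstein, I.~Nourdin and G.~Peccati, \emph{Gaussian phase transitions and
conic intrinsic volumes: Steining the Steiner formula}, Ann. Appl. Probab. 27 (2017),
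1--47.

\bibitem{GP} P.~Groeneboom and R.~Pyke, \emph{Asymptotic normality of statistics based on
the convex minorants of empirical distribution functions}, Ann. Probab. 11 (1983),
328--345.

\bibitem{HSS} Q.~Han, B.~Sen and Y.~Shen, \emph{High dimensional asymptotics of likelihood
ratio tests in the Gaussian sequence model under convex constraints}, Ann. Statist. 50
(2022); arXiv:2010.03145.

\bibitem{Ing} Yu.~I. Ingster, \emph{Some problems of hypothesis testing leading to
infinitely divisible distributions}, Math. Methods Statist. 6 (1997), 47--69.

\bibitem{Jae} D.~Jaeschke, \emph{The asymptotic distribution of the supremum of the
standardized empirical distribution function on subintervals}, Ann. Statist. 7 (1979),
108--115.

\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady, \emph{An approximation of partial
sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw. Gebiete 32 (1975),
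111--131.

\bibitem{MP} P.~McCullagh and N.~G. Polson, \emph{Tail inflation}, preprint, 2012.

\bibitem{Sil} B.~W. Silverman, \emph{On the estimation of a probability density function by
the maximum penalized likelihood method}, Ann. Statist. 10 (1982), 795--810.

\bibitem{SS} J.~Sommer-Simpson, \emph{Convergence of D\"umbgen's algorithm for estimation
of tail inflation}, arXiv:1906.04544.

\bibitem{WWG} Y.~Wei, M.~J. Wainwright and A.~Guntuboyina, \emph{The geometry of hypothesis
testing over convex cones: generalized likelihood ratio tests and minimax radii}, Ann.
Statist. 47 (2019); arXiv:1703.06810.

\end{thebibliography}
\end{document}
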